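# The Price of Persistency in Anytime Skeleton Learning with Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2020) ask two things of an anytime skeleton learner. It should be *persistent*, seldom removing an edge it has shown. When the data contain functional dependencies (FDs), it should also reach the skeleton of a *harmonious* (Markov and minimal) DAG. We show that these requirements conflict, and determine by how much.

Our learners are randomized and read i.i.d. records on $d$ variables of unrestricted finite cardinality. We count the worst-case expected number of removed edges. Under the assumptions of Ding et al. (acyclic single-variable FDs and faithful root variables), the optimum is $\Theta(d^3)$ for the skeleton that their algorithm REAL targets. It is $\Theta(d\log d)$ if any harmonious skeleton is accepted, and $\Theta(d^2)$ if FD-free data must still receive their true skeleton.

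For acyclic FDs with up to $k$ determining variables and faithful roots, reaching a harmonious skeleton costs $\Theta(k^2d\log(1+d/k))$. Without assumptions it costs $\Theta(d^3)$. The lower bounds hold regardless of computing power, and they rely on very rare records.

## Introduction

An anytime skeleton learner shows its user an undirected graph and revises it over time. Ding et al. (2020) argued that such a learner must be persistent, because a removed edge invalidates the analysis built on it. They also observed that FDs, which are common in joined tables, violate faithfulness. Their algorithm REAL therefore targets a particular harmonious DAG. It learns the skeleton of the *root* variables, those that no other variable determines, and attaches each remaining variable to a root that determines it.

Their work proves harmony but gives no bound on persistency. This leaves two questions. How many edges must a learner remove on its way to a harmonious skeleton? And is REAL's choice of harmonious skeleton a good one in this respect?

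With an exact independence oracle, a learner can avoid all removals by showing nothing until it has finished. A learner that works from records never knows that it has finished, since the next record may refute an FD. We therefore measure time in records read. Rerunning REAL with consistent tests as records accumulate gives one learner of this kind. Our contributions are as follows.

1. Under the assumptions of Ding et al., every learner that converges to REAL's skeleton removes $\Omega(d^3)$ edges in the worst case. This is tight.
2. Under the same assumptions, we reach another harmonious skeleton with $O(d\log d)$ expected removals, and prove that this is optimal. That skeleton may be denser than REAL's. Requiring the true skeleton on FD-free data raises the optimum to $\Theta(d^2)$.
3. Ding et al. leave aside FDs with several determining variables. For acyclic FDs with up to $k$ of them and faithful roots, the optimum for reaching a harmonious skeleton is $\Theta(k^2d\log(1+d/k))$.
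4. Over all distributions that optimum is $\Theta(d^3)$. Over strictly positive distributions the expected number of removals can be made arbitrarily small.

The lower bounds use large cardinalities and rare records, and we have not optimized their constants. The upper bounds concern removals only, not running time or sample size.

## Approach

### Preliminaries

Let $V$ be a set of $d$ variables with finite value sets and joint distribution $P$. A DAG is *harmonious* if $P$ is Markov to it and to no DAG obtained from it by deleting edges. Its skeleton is then also called harmonious. $P$ is *faithful* to a DAG if its conditional independences are exactly the d-separations of that DAG.

**Blankets.** For $v\notin W$, a set $S\subseteq W$ is a *blanket* of $v$ in $W$ if $v\perp W\setminus S\mid S$. We use four standard facts (Pearl 1988; Lauritzen 1996; Spirtes, Glymour and Scheines 2000).

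- **(F1)** Fix a topological order of a DAG. The DAG is harmonious if and only if the parents of each variable form an inclusion-minimal blanket in its predecessors.
- **(F2)** Under the intersection axiom, the only minimal blanket of $v$ in $W$ is $\{u\in W: v\not\perp u\mid W\setminus\{u\}\}$. The axiom holds for strictly positive distributions, faithful distributions, and their marginals.
- **(F3)** Under faithfulness, two variables are adjacent if and only if no conditioning set makes them independent.
- **(F4)** Separation in a chordal graph equals d-separation in some DAG with that skeleton.

**Definition 1 (classes).** A *determinant* of $v$ is a set $S\not\ni v$ such that $v$ is almost surely a function of $S$. For a given $k$, draw an arc $u\to v$ whenever $u$ lies in a minimal determinant of $v$ of size at most $k$. The *roots* are the variables with no incoming arc.

The class $\mathcal P_k$ consists of the distributions without constant variables for which this graph is acyclic and the roots are faithful to some DAG. The subclass $\mathcal P_1^*\subseteq\mathcal P_1$ requires every *FD-free* set to be faithful to some DAG. A set is FD-free if none of its variables determines another.

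Theorem 3 of Ding et al. operates in $\mathcal P_1$, and $\mathcal P_1^*$ is the strictest reading of their faithfulness assumption. Our bounds are the same for both classes.

**Definition 2 (goals).** A goal specifies which graphs are correct for $P$.

- The *harmonious goal* accepts every harmonious skeleton.
- The *exact goal*, defined on $\mathcal P_1$, does the same unless $V$ is FD-free. In that case it accepts only the skeleton of the faithful DAG.
- The *REAL goal*, defined on $\mathcal P_1$, accepts the faithful skeleton of the roots together with one edge from each other variable to a root that determines it.

**Definition 3 (cost).** A learner knows the value sets, may randomize, and outputs a graph $H_t$ after $t$ i.i.d. records. It *reaches* a goal on $P$ if $H_t$ is correct with probability tending to 1. Its number of *retractions* is
$$R=\sum_t|H_t\setminus H_{t+1}|.$$
The *cost* of a goal on a class is the infimum of $\sup_P \mathbb E_P R$ over the learners that reach the goal throughout the class. We take the worst case over value sets.

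### Approach Overview

We first show on three variables why FDs force retractions. We then give a learner that hedges among equivalent parent sets by using random weights. Next we introduce distributions whose independences can be destroyed in stages, and we state the matching bounds. All proofs are in the Appendix.

### Retractions Forced by FDs

Let $X_1$ and $X_2$ each determine $Z$ and be independent given $Z$. Any two of these variables are then independent given the third, and the harmonious skeletons are the three paths.

A rare kind of record can falsify one of the three independences and preserve the other two. This excludes the path centered at the conditioning variable, while the triangle remains non-minimal. A learner that chose that path must retract an edge, and it cannot know in advance which path is at risk.

### Persistent Skeleton Learning

A *statement* is a conditional independence or an FD. We call a statement *alive* until the data refute it, and *dead* afterwards. The first lemma removes statistics from the problem.

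**Lemma 1.** Suppose a randomized online rule turns each decreasing sequence of alive sets into a sequence of graphs, with at most $b$ expected retractions. Suppose its graph is almost surely correct whenever the alive statements are exactly those true of a distribution in the class. Then the cost is at most $b$.

The learner must keep a minimal parent set in a shrinking family of candidates. Give the variables independent weights with density
$$\varphi(w)=\tfrac kd\,e^{w}\quad\text{on }[0,L],\qquad L=\ln(1+d/k).$$
The weight of a set is the sum of the weights of its members. The lightest set in a family is almost surely unique and inclusion-minimal.

**Lemma 2.** Let $\mathcal U_1\supseteq\dots\supseteq\mathcal U_m$ be fixed nonempty families of subsets of $V$ of size at most $k$. Let $S_t$ be the lightest member of $\mathcal U_t$, and let $S_0=\emptyset$. Then
$$\mathbb E\sum_t|S_t\setminus S_{t-1}|\le 2k^2\ln(1+d/k).$$

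```
Algorithm 1  PersistentSkeleton(k)
1: draw the weights; List ← empty
2: for each successive set of alive statements do
3:     for each v not in List do
4:         if v has an alive determinant of size 1..k
5:             Pa[v] ← the lightest one
6:         else append v to List
7:     for each v in List, with W the variables listed before v, do
8:         Pa[v] ← {u in W : "v ⊥ u | W∖{u}" is dead}
9:     output the graph joining each v to Pa[v]
```

The algorithm differs from REAL in two ways. A determined variable picks its parents by random weights. A newly discovered root goes to the end of the list, so it never removes an edge between older roots.

### Hard Distributions

A *regime* is a distribution on $\{0,1\}^V$. For nonempty $B\subseteq V$, the *coin regime* $B$ gives one shared fair bit to the variables in $B$ and 0 to the others.

A *mixture* of a finite set $\mathcal Q$ of at least two regimes draws $J\in\mathcal Q$, each with positive probability. It then draws $\xi$ from $J$ and gives variable $v$ the value $(J,\xi_v)$.

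**Lemma 3.**

(a) An independence between nonempty sets, or an FD, holds in a mixture if and only if its conditioning set, or determinant, is nonempty and it holds in every regime.

(b) In the coin regime $B$, the statement $A\perp A'\mid C$ fails exactly when $B$ meets $A$ and $A'$ and misses $C$. A set $S$ fails to determine $v$ exactly when $B$ contains $v$ and misses $S$.

(c) Suppose all regimes are coins and every two variables share one. In a harmonious DAG with a topological order:

- **(C1)** A regime that contains $v$ and a predecessor of $v$ contains a parent of $v$.
- **(C2)** Each parent $u$ of $v$ has a *private regime*, which contains $u$, $v$ and no other parent of $v$.

By (a), the correct graphs depend only on $\mathcal Q$ and not on the mixing probabilities. The three-variable example is realized by the coins $\{X_1\}$, $\{X_2\}$ and $V$. Adding the coin $V\setminus\{c\}$ excludes the path centered at $c$.

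**Lemma 4 (staging).** Let $\omega=(\omega_1,\dots,\omega_T)$ be random with finitely many values. Let $\mathcal Q_1\subseteq\dots\subseteq\mathcal Q_T$, where $\mathcal Q_j$ depends only on $\omega_1,\dots,\omega_j$. Suppose a learner reaches a goal on all mixtures of these sets.

For every $\eta>0$ there are times $t_1<\dots<t_T$ and mixtures $P(\omega)$ of $\mathcal Q_T$ with the following property. Run the learner on $P(\omega)$. For each $j$, the law of $(\omega,H_{t_j})$ is within total variation $\eta$ of a law under which $H_{t_j}$ is correct for $\mathcal Q_j$ and is independent of $\omega_{j+1},\dots,\omega_T$ given $\omega_1,\dots,\omega_j$.

### Optimal Persistency

The asymptotic bounds below hold for all sufficiently large $d$, with absolute constants.

**Theorem 1.** On both $\mathcal P_1$ and $\mathcal P_1^*$:

- (a) the harmonious goal costs $\Theta(d\log d)$;
- (b) the exact goal costs $\Theta(d^2)$;
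- (c) the REAL goal costs $\Theta(d^3)$, and at least $(2/27-o(1))d^3$.

In (c), each refuted FD creates a root that dissolves a large clique, and the clique then forms again. The lower bound in (a) is harder, because a learner may reorder the variables to keep an endangered edge. The construction must put every order at risk.

**Theorem 2.** For $1\le k\le d$, the harmonious goal costs $\Theta(k^2d\log(1+d/k))$ on $\mathcal P_k$. Algorithm 1 gives the upper bound $2k^2d\ln(1+d/k)$.

**Theorem 3.** The harmonious goal costs $\Theta(d^3)$ on the class of all distributions, and 0 on strictly positive distributions. On faithful distributions, reaching the true skeleton costs 0.

## Related Work

Persistency and harmony are due to Ding et al. (2020). Other work on deterministic relations concerns which graph to return (Lemeire et al. 2012; Mabrouk et al. 2014), or how to find multiple minimal blankets (Statnikov et al. 2013). Recent lower bounds count independence tests (Franquesa Monés, Zhang and Uhler 2026), and Jahn et al. (2026) control false positives at a given sample size.

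The closest results count changes of mind. Schulte, Luo and Greiner (2007) showed that identifying a Bayesian network from dependency data has mind-change complexity $\binom d2$. Kelly and Mayo-Wilson (2010) showed that consistent learners can be forced to reverse an orientation repeatedly. Both work with faithful models, where adjacencies need not be retracted. Lin and Zhang (2020) study which modes of convergence are attainable without faithfulness. We know of no earlier bounds on edge removals when any minimal DAG is accepted.

Several of our tools adapt known ideas. Lemma 4 is a randomized form of Proposition 2 of Kelly and Mayo-Wilson. Lemma 1 rests on the verifiability of dependence, in the sense of Genin and Kelly (2017). Lemma 2 adapts the argument of Beier, Röglin and Vöcking (2007) for counting Pareto optima. Its exponential density, in the spirit of Kalai and Vempala (2005), gives the dependence on $k$. Coin regimes are a probabilistic form of the two-row tables of FD theory (Armstrong 1974).

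## Conclusions

For learners that work from records, FDs make some loss of persistency unavoidable. Under the assumptions of Ding et al., REAL's target costs $\Theta(d^3)$ retractions. A different harmonious target lowers this to $\Theta(d\log d)$, and no further. We leave open the rates for bounded cardinalities, and the trade-off between retractions and the density of the final skeleton.

## Appendix: Proofs

### Proof of Lemma 1

Write the FD $S\to v$ as $v\perp v\mid S$. A statement $A\perp A'\mid C$ holds in a distribution $Q$ exactly when
$$\delta(Q)=\max_{a,a',c}|Q(a,a',c)Q(c)-Q(a,c)Q(a',c)|$$
vanishes. Also $|\delta(Q)-\delta(Q')|\le4\,\mathrm{TV}(Q,Q')$.

Let $\hat P_t$ be the empirical distribution, and call time $t$ *bad* if $\mathrm{TV}(\hat P_t,P)>\varepsilon_t$. By Hoeffding's inequality we can choose $\varepsilon_t\to0$ so that, for every $P$, the expected number of bad times is at most $\eta$.

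Run the rule in epochs, each starting with all statements alive and with fresh randomness. A statement dies when $\delta(\hat P_t)>4\varepsilon_t$. The epoch ends at time $t$ if $\mathrm{TV}(\hat P_s,\hat P_t)>\varepsilon_s+\varepsilon_t$ for some $s$ in the epoch.

Every completed epoch contains a bad time, so almost surely there is a last epoch. The last epoch contains no bad time, since $\hat P_t\to P$ would eventually end it. In that epoch no true statement dies and every false one does, so the goal is reached.

Conditioning on the data gives $\mathbb ER\le(1+\eta)b+\eta d^2$. Let $\eta\to0$. ■

### Proof of Lemma 2

Let $\Phi$ be the distribution function of $\varphi$, so that $\varphi\le\Phi+k/d$. Let $S(x)$ be the last of $S_1,\dots,S_m$ with weight below $x$, or $\emptyset$ if there is none.

Fix $u$ and condition on the other weights. Let $f_t$ be the least weight of a member of $\mathcal U_t$ that avoids $u$, and put $f_0=0$. Let $g_t$ be the least weight of $S\setminus\{u\}$ over members $S\ni u$. Empty minima are infinite. Both sequences are nondecreasing.

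If $u\in S_t\setminus S_{t-1}$, then $f_{t-1}\le g_t+w_u\le f_t$ and $g_t+w_u\le kL$. This has probability at most
$$\int_{(f_{t-1},f_t)\cap[0,kL]}\big(\Phi(x-g_t)+k/d\big)\,dx.$$

Here $\Phi(x-g_t)=\Pr[g_t+w_u<x]$. On that event $\mathcal U_t$ has a member lighter than $x$, and every such member contains $u$ because $x<f_t$. Hence $u\in S(x)$.

The intervals $(f_{t-1},f_t)$ are disjoint, so the expected number of times $u$ enters is at most
$$\int_0^{kL}\big(\Pr[u\in S(x)]+k/d\big)\,dx.$$
Summing over $u$ and using $|S(x)|\le k$ gives $2k^2L$. ■

### Proofs of Lemmas 3 and 4

*Lemma 3.* Every variable reveals the nonconstant label $J$. So no statement holds unconditionally, and conditioning on a nonempty set fixes the regime. This proves (a). Part (b) is immediate from the definition.

Under the hypothesis of (c), parts (a) and (b) show that $S\subseteq W$ is a blanket of $v$ exactly when it meets every regime that contains $v$ and meets $W$. Now (C1) and (C2) follow from (F1). ■

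*Lemma 4.* Let $M_j$ be the uniform mixture of $\mathcal Q_j$, and put $P_1=M_1$. Suppose the finitely many possible $P_j$ have been defined. Choose $t_j>t_{j-1}$ such that, under each of them, $H_{t_j}$ is correct with probability at least $1-\eta/2$. Put
$$P_{j+1}=(1-\epsilon_j)P_j+\epsilon_jM_{j+1},\qquad \epsilon_j=\frac{\eta}{2Tt_j},$$
and let $P(\omega)=P_T$.

The laws of the first $t_j$ records under $P_T$ and $P_j$ differ by at most $t_j\sum_{i\ge j}\epsilon_i\le\eta/2$. Under $P_j$ the output has the required conditional independence. Replacing an incorrect output by a fixed graph that is correct for $\mathcal Q_j$ changes the law by at most another $\eta/2$. ■

Below, Lemma 4 is applied only to bounded functions of $(\omega,H_{t_j})$, one $j$ at a time. We omit the error terms, which vanish as $\eta\to0$.

### The Upper Bounds

In each case we describe a rule and apply Lemma 1.

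**Theorems 2 and 1(a).** In Algorithm 1 the parent set of a listed variable only grows. Before a variable is listed, its candidates form a decreasing family that does not depend on the weights. Every removed parent was inserted earlier, so Lemma 2 bounds the expected retractions by $2k^2d\ln(1+d/k)$.

When the alive statements are the true ones, the list consists of the roots. Order the roots as listed, followed by the other variables in a topological order of the FD graph. By (F2), each root has a minimal blanket as its parent set.

Every other $v$ has a minimal determinant $S$ as its parent set, and $S$ is a blanket. If $S'\subsetneq S$ were also a blanket, then $v\perp S\setminus S'\mid S'$ would make $v$ a function of $S'$, a contradiction. So the graph is harmonious by (F1).

**Theorem 3.** Fix an order of $V$. Give each $v$ the lightest subset $S$ of its predecessors $W$ for which $v\perp W\setminus S\mid S$ is alive, always allowing $S=W$. Lemma 2 with $k=d$ gives at most $2d^3\ln2$ expected retractions.

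For strictly positive distributions, list all variables at the start of Algorithm 1. For faithful distributions, use the *adjacency rule*: join two variables once all statements separating them are dead. Neither rule retracts, and they are correct by (F2) and (F3).

**Theorem 1(b).** Run Algorithm 1 with $k=1$, and switch to the adjacency rule if all variables become listed. The switch costs at most $\binom d2$ retractions.

**Theorem 1(c).** Maintain the same list and apply the adjacency rule within it. Join each unlisted $v$ to the first listed variable, if any, whose FD to $v$ is alive.

Edges within the list are retracted only when the list grows. The edge of an unlisted $v$ changes only then, or when an FD to $v$ dies. The total is at most $d\binom d2+2d^2$. ■

### The Lower Bound of Theorem 1(a)

**Construction.** Let $m=\lceil d^{1/4}\rceil$ and $T=\lfloor\frac18\log_2d\rfloor$. Split $V$ as evenly as possible into $3m$ *chains* indexed by $(g,a)\in\mathbb Z_3\times\mathbb Z_m$. We call $g$ the *group* of the chain. Number the variables of each chain from bottom to top. The variable at position $p$ of a chain in group $g$ has *target chain* $(g+1,\ p\bmod m)$.

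Each variable $y$ receives two independent uniform strings $c(y),e(y)\in\{0,1\}^T$. Let $\omega_j$ consist of their $j$-th bits. For $0\le s\le T$, define the following sets.

- A *level-$s$ piece* is the set of variables in one chain whose strings $c$ have a given prefix of length $s$.
- $\mathrm{up}_s(y)$ consists of $y$ and the variables above it in its level-$s$ piece.
- $\mathrm{tar}_s(y)$ is the level-$s$ piece of the target chain of $y$ whose prefix is that of $e(y)$.

The regimes of level $s$ are the coins of three types:

1. $\mathrm{up}_s(y)$, which includes every nonempty piece;
2. $\mathrm{up}_s(y)\cup\mathrm{tar}_s(y)$;
3. the union of two nonempty level-$s$ pieces.

The set $\mathcal Q_j$ consists of the regimes of levels $0,\dots,j$.

Every regime of $\mathcal Q_j$ that contains $y$ contains $\mathrm{up}_j(y)$. So another variable determines $y$ exactly when it lies in $\mathrm{up}_j(y)$, and the FD graph is acyclic. An FD-free set has at most one variable in each level-$j$ piece. By the regimes of type 3 it has no independences, so it is faithful to a complete DAG. All mixtures therefore lie in $\mathcal P_1^*$.

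**Anchors.** A graph has an *anchor* at $y$ at stage $j$ in either of two cases:

- $y$ has exactly one neighbor above it in its chain, and that neighbor lies in $\mathrm{up}_j(y)$;
- $y$ has exactly one neighbor in its target chain, and that neighbor lies in $\mathrm{tar}_j(y)$.

We show that, with probability $1-o(1)$ over $\omega$, every harmonious skeleton at every stage has at least $d/7$ anchors.

Fix a harmonious DAG at stage $j$ and a topological order. A *leader* is the earliest variable of a level-$j$ piece. The earliest variable of a piece of lower level is also a leader. Call $y$ *long* if it is the earliest variable of some $\mathrm{up}_s(y')$ with $s\le j$ and with $y'$ at least $m$ positions below $y$. Call $y$ *ordinary* if it has a predecessor in $\mathrm{tar}_j(y)$ and is neither long, a leader, nor a parent of a leader.

*Claim 1: there is an anchor at every ordinary $y$.*

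Suppose first that $y$ has a predecessor in $\mathrm{up}_j(y)$. By (C1) it has a parent $w$ there, and by (C2) it has no other parent. It remains to exclude a child $u$ above $y$ in its chain.

Let $s\le j$ be the largest level at which $u$ and $y$ share a piece, and let $z$ be the lower of $u$ and $w$. The regime $\mathrm{up}_s(z)$ contains $u$ and its predecessor $w$, so it contains a parent $y'\neq y$ of $u$. Every regime of level at most $s$ that contains $y$ also contains $y'$.

A regime of level above $s$ that contains both $y$ and $u$ has type 3, so it contains the level-$j$ piece of $u$. Since $u$ is not a leader, $u$ has a parent in that piece, and this parent is not $y$. Thus $y$ has no private regime as a parent of $u$, contradicting (C2).

Suppose now that $y$ has no predecessor in $\mathrm{up}_j(y)$. Applying (C1) to $\mathrm{up}_j(y)\cup\mathrm{tar}_j(y)$ gives a parent $w\in\mathrm{tar}_j(y)$. Suppose $u$ is another neighbor in the target chain, and let $B$ be a private regime of that edge. Then $B$ is the union of a set $\mathrm{up}_s(y')\ni y$ and a whole piece containing $u$. Both parts are themselves regimes.

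If $u$ is the child, then (C1) and privacy force $u$ to be earliest in its part. This makes $y$ a parent of a leader, which is excluded.

If $y$ is the child, it is likewise earliest in $\mathrm{up}_s(y')$. As $y$ is not a leader, $B=\mathrm{up}_s(y')\cup\mathrm{tar}_s(y')$, where $y'$ has the same target chain as $y$. As $y$ is not long, $y'=y$. But then $w\in B$, contradicting privacy. This proves Claim 1.

*Claim 2: with probability $1-o(1)$, at every stage and in every such order, at least $d/7$ variables are ordinary.*

There are $3m^24^j$ pairs $(\pi,\pi')$ of level-$j$ pieces with $\pi'$ in the group after that of $\pi$. The number of $y\in\pi$ with $\mathrm{tar}_j(y)=\pi'$ is binomial, with mean $(1+o(1))d/(3m^24^j)=\Omega(d^{1/4})$. By Chernoff's bound, with probability $1-o(1)$ all these numbers are at least $d/(6m^24^j)$, for all $j\le T$.

Any three pieces, one from each group, include a pair $(\pi,\pi')$ in which the leader of $\pi'$ precedes that of $\pi$. So at least a third of all pairs have this property. It follows that at least $d/6$ variables $y$ have a predecessor in $\mathrm{tar}_j(y)$.

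There are at most $M=3m2^T$ leaders. By (C2), a variable has at most one parent in each level-$j$ piece. So leaders and their parents number at most $M+M^2=O(d^{3/4})$.

If $y$ is earliest in $\mathrm{up}_s(y')$, it is earliest in $\mathrm{up}_s(z)$ for every $z$ of that piece between $y'$ and $y$. Within one piece, distinct long variables therefore occupy disjoint ranges of at least $m$ positions. Each chain has fewer than $2^{T+1}$ pieces over all levels, so at most $2^{T+1}d/m=o(d)$ variables are long. This proves Claim 2.

**Counting.** An anchor of $H_{t_j}$ with $j<T$ is *lost* if its neighbor lies outside $\mathrm{up}_{j+1}(y)$ or $\mathrm{tar}_{j+1}(y)$, according to its kind. By Lemma 4 each anchor is lost with probability $1/2$. The expected number of lost anchors is therefore at least $(1-o(1))(T-1)d/14$.

The edge of a lost anchor is absent the next time $y$ has an anchor of the same kind. At most $2d$ anchors have no such next time, and each retraction is counted at most twice. Hence
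$$\mathbb ER\ge(1-o(1))(T-1)d/28-d=\Omega(d\log d).\qquad■$$

### The Lower Bounds of Theorems 1(b) and 1(c)

Take as coin regimes all connected vertex sets of a connected chordal graph. By Lemma 3, independence in the mixture is separation in the graph.

Every subset of the variables is then faithful to a DAG. To see this, delete a vertex and make its neighbors a clique. This preserves separation among the other vertices. It also preserves chordality: in a representation by subtrees of a tree (Gavril 1974), add the deleted subtree to the subtrees of its neighbors. Repeat as needed and apply (F4).

**Theorem 1(b).** Let $m=\lfloor d/4\rfloor$. Take variables $X_i,Z_i$ for $i\le m$, and let $U$ contain the rest. Let $\Gamma$ be the chordal graph on $U\cup\{X_1,\dots,X_m\}$ with all edges except those inside $U$.

The set $\mathcal Q_1$ contains the coins $\{X_i\}$. It also contains every connected set of $\Gamma$, with $Z_i$ added whenever $X_i$ is present. The only minimal FDs are $X_i\to Z_i$. On an FD-free set, independence is separation in $\Gamma$ with $Z_i$ read as $X_i$. So the mixtures lie in $\mathcal P_1^*$.

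For stage 2, choose one of $X_i,Z_i$ uniformly and independently for each $i$ to take the place of $X_i$ in $\Gamma$. Attach the other to it as a leaf. The resulting graph $\Gamma'$ is chordal. Let $\mathcal Q_2\supseteq\mathcal Q_1$ consist of its connected sets. These mixtures lie in $\mathcal P_1^*$ and have no FDs, so $\Gamma'$ is the only correct graph.

At stage 1, (C1) applied to the regime $\{u,X_i,Z_i\}$ shows that each $u\in U$ is adjacent to $X_i$ or $Z_i$. That edge is absent from $\Gamma'$ with probability $1/2$. By Lemma 4, $\mathbb ER\ge m|U|/2=\Omega(d^2)$. ■

**Theorem 1(c).** Let $m=\lfloor d/3\rfloor$. Take variables $X,Z_1,\dots,Z_m$, and let $U$ contain the rest. Define a chordal graph $\Gamma_i$ on $V\setminus\{X\}$ as follows. The variables $Z_1,\dots,Z_i$ form a clique joined to all of $U$. Each later $Z_l$ is a leaf attached to $Z_1$.

For $h\in\{i-1,i\}$ with $h\ge1$, let $\mathcal Q(i,h)$ contain:

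- the coin $\{X\}$, and the coin $B\cup\{X\}$ for every connected set $B$ of $\Gamma_i$;
- the coin $B$ itself, if $B$ is connected and contains no $Z_l$ with $l>h$;
- for each pair $u,u'\in U$, a *parity regime* in which $u,u'$ are independent fair bits, $X=u\oplus u'$, and all other variables are 0.

These sets increase along $\mathcal Q(2,1)\subseteq\mathcal Q(2,2)\subseteq\mathcal Q(3,2)\subseteq\dots\subseteq\mathcal Q(m,m)$. The minimal FDs are $X\to Z_l$ for $l>h$. The roots are $X,Z_1,\dots,Z_h$ and $U$.

Among the roots, $A\perp A'\mid C$ holds if and only if
$$A\cup A'\subseteq U,\qquad X\notin C,\qquad Z_1,\dots,Z_i\in C.\tag{1}$$
The first condition is necessary because any two roots not both in $U$ form a coin. The second is necessary by the parity regimes. The third is then necessary by the coins $\{u,Z_l,u',X\}$. Conversely, under (1) every coin meeting $A$ and $A'$ meets $C$. In a parity regime, the variables other than $X$ are mutually independent.

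If $h=i-1$, then $Z_i$ is not a root and (1) never holds. The roots are faithful to a complete DAG.

If $h=i$, then (1) is d-separation in the following DAG. The variables $Z_1,\dots,Z_i$ form a complete DAG and are parents of all of $U$, and $X$ is a child of every other root. This DAG has no edge inside $U$.

All these mixtures lie in $\mathcal P_1^*$. On a set avoiding $X$, independence is separation in $\Gamma_i$. An FD-free set containing $X$ consists of roots. By (1), it is faithful to the induced sub-DAG if it contains $Z_1,\dots,Z_i$, and to a complete DAG otherwise.

The REAL goal thus requires all edges inside $U$ and then none, $m-1$ times over. Lemma 4 gives a cost of at least $(m-1)\binom{|U|}2=(2/27-o(1))d^3$. ■

### The Lower Bounds of Theorems 2 and 3

Put $r=72k$ and $q=\lfloor d/(145k)\rfloor$. Assume first that $q\ge q_0$, a sufficiently large absolute constant. Split $V$ into $Y=[2r]\times\mathbb Z_q$ and a set $X\supseteq[k]\times\mathbb Z_q$. Then $n=|Y|\ge d/2$.

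**Two codes.** We use the greedy Gilbert–Varshamov argument twice.

A function $[k]\to\mathbb Z_q$ agrees in more than $k/2$ places with at most $2^kq^{k/2}$ functions. Taking graphs of functions gives at least $q^{k/2}/2^k$ sets $K_i\subseteq X$ of size $k$, any two sharing at most $k/2$ elements.

A function $f:[2r]\to\mathbb Z_q$ partitions $Y$ into $q$ *blocks*, the graphs of $f+c$ for $c\in\mathbb Z_q$. At most $2^{2r}q^{2r-k}$ functions $f'$ are such that $f-f'$ takes some value more than $k$ times. This gives at least $q^k/2^{2r}$ partitions $\Pi_i$ such that blocks of different partitions share at most $k$ elements.

Both counts are at least $q^{k/4}$. Put $T=1+\lfloor\frac k{16}\log_2q\rfloor$, and index $16^{T-1}$ members of each code by a set $I_1$. Let $\omega_{j+1}=I_{j+1}$ be a uniformly random subset of $I_j$ of size $|I_j|/16$.

**Construction.** At stage $j$, an *$X$-key* is a set $K_i$ with $i\in I_j$. A *$Y$-key* is a set of $r$ elements from one block of some $\Pi_i$ with $i\in I_j$. The coins of $\mathcal Q_j$ are:

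- all nonempty subsets of $X$;
- all $B$ such that $B\cap X$ meets every $X$-key, and $B\cap Y$ either is a singleton or meets every $Y$-key.

These families increase with $j$ and contain $V$.

Nothing determines a variable of $X$, and $X$ is faithful to a complete DAG. An $X$-key determines every $y\in Y$. A set $S\not\ni y$ that contains no $X$-key does not, because of the coin $\{y\}\cup(X\setminus S)$. So the minimal determinants are exactly the $X$-keys, and the mixtures lie in $\mathcal P_{k'}$ for every $k'\ge k$.

**Anchors.** A graph has an *$X$-anchor* at $y\in Y$ if the neighbors of $y$ in $X$ form an $X$-key. It has a *$Y$-anchor* at $y$ if $y$ has at most $4r$ neighbors in $Y$ and they include a $Y$-key.

We claim that every harmonious skeleton has at least $n/4$ anchors. Fix a topological order, let $S$ be the parent set of $y\in Y$, and distinguish three cases.

*Case 1: an $X$-key precedes $y$.* Then $S$ contains an $X$-key, since otherwise $\{y\}\cup(X\setminus S)$ violates (C1). By (C2), $S$ equals that key.

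A later $x\in X$ has all its predecessors in $X$ as parents, by (C1) applied to pairs. These include $S$, which meets every regime containing $y$. So $y$ is not a parent of $x$, and there is an $X$-anchor at $y$.

*Case 2: a $Y$-key precedes $y$, but no $X$-key does.* Then $S$ contains a $Y$-key, since otherwise $V\setminus S$ violates (C1). Every regime containing two variables of $Y$ meets this key. By (C2), $S\cap Y$ equals it.

All children of $y$ in $Y$ also fall under Case 2. So the variables of this case have on average at most $2r$ neighbors in $Y$, and at least half of them have $Y$-anchors.

*Case 3: no key precedes $y$.* Fix any $\Pi_i$ with $i\in I_j$. Then $y$ has at most $r-1$ predecessors in each block. So this case contains at most $q(r-1)+1\le n/2$ variables.

The claim follows.

**Counting.** Give each anchor a list of indices. An $X$-anchor with neighbors $K_i$ lists $i$. A $Y$-anchor with neighbor set $N\subseteq Y$ lists every $i$ for which a block of $\Pi_i$ has more than $r/2$ elements in $N$.

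Nine such blocks from different partitions would cover more than $9r/2-36k=4r$ elements of $N$. So every list has at most eight indices.

An anchor of $H_{t_j}$ with $j<T$ is *lost* if its list misses $I_{j+1}$. By Lemma 4 this has probability at least $1/2$. The expected number of lost anchors is at least $n(T-1)/8$.

Fix $y$ and a kind of anchor, and suppose $\lambda$ such anchors are lost. At least $\lambda-1$ of them are followed by another anchor of that kind at $y$.

- For $X$-anchors, the next key is different, so at least $k/2$ edges are retracted each time.
- For $Y$-anchors, the next neighbor set has at least $r/2$ new elements each time. These sets have size at most $4r$, so at least $(\lambda-1)r/2-4r=(\lambda-9)r/2$ edges are retracted in total.

In both cases there are at least $(\lambda-9)k/2$ retractions. Summing over $y$ and both kinds counts each retraction at most twice. Therefore
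$$\mathbb ER\ge\frac k4\left(\frac{n(T-1)}8-18n\right)=\Omega\big(k^2d\log(1+d/k)\big),$$
provided $q_0$ is large enough.

If $q<q_0$, use the construction with $\lfloor d/(145q_0)\rfloor\le k$ in place of $k$. Its mixtures lie in $\mathcal P_k$ and force $\Omega(d^3)$ retractions. This completes Theorem 2 and gives the lower bound of Theorem 3. ■
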